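# Flow Matching at Infinite Resolution: When Does the Sample Forget the Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Between two Gaussians on $\mathbb R^d$, flow matching produces the linear map $(\Sigma_1\Sigma_0^{-1})^{1/2}$, which is optimal only when the covariances commute. We ask what is left of this map when the dimension is a resolution that tends to infinity. Let the source be a non-degenerate centred Gaussian on a separable Hilbert space, and let the target be any law with finite second moment. Run exact, independently coupled flow matching on an increasing sequence of finite-dimensional orthogonal projections. We prove that the resulting couplings always converge, and that the limit does not depend on the projections. The limit need not be a map. It is the *independent* coupling if and only if the target can be read off exactly from the interpolant at every intermediate time. In infinite dimension this case is Baire-generic, and it includes flow matching from Brownian motion to geometric Brownian motion.

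For centred Gaussian targets the limit is explicit, and its cross-covariance is the operator geometric mean. It is a map exactly when the intersection of the two Cameron–Martin spaces is dense in that of the target, independent exactly when this intersection is zero, and optimal exactly when the covariances commute. For every target with finite second moment, the symmetrised cross-covariance lies between $1/2$ and $9/2$ times the integrated Bayes error of denoising.

## 1 Introduction

*One sentence: flow matching from a Gaussian always has a continuum limit, and generically that limit ignores its input.*

Flow matching [Lip+23; AV23; LGL23] starts from an independent pair of noise and data and returns a deterministic map $T_1$ from one to the other. For centred Gaussians on $\mathbb R^d$, [Noo26] finds $T_1=(\Sigma_1\Sigma_0^{-1})^{1/2}$ and shows that it is the optimal-transport (OT) map exactly when $[\Sigma_0,\Sigma_1]=0$. The commuting case is also in [HCD25]. In finite dimension, the price of non-commutation is a rotation.

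The formula contains $\Sigma_0^{-1}$, which is unbounded when the samples are functions. So suppose the samples are paths or fields, observed at finer and finer resolution. Do the maps $T_1$ converge, and is the limit still a map?

Earlier function-space theories work under hypotheses that secure a flow. Functional flow matching [KMS24] asks the data to lie in the Cameron–Martin space of the noise. Functional rectified flow [ZS25] assumes that the ODE is well posed. The dimension-independent bounds for diffusion models in [PMRW24] concern the law of the output. We study the joint law of input and output, and assume only a second moment of the target. The velocity fields then have no uniform Lipschitz bound, so the usual stability theory of ODEs does not apply.

**Contributions.** Throughout, the source is a non-degenerate centred Gaussian and the target has finite second moment.

1. The flow-matching couplings converge, and the limit is independent of the discretisation (Theorem 1(a)). The backward maps, from an intermediate state to the noise, converge as maps.
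2. Every feature of the target that is exactly recoverable at all noise levels becomes independent of the noise. Complete independence has a necessary and sufficient criterion, which is generic in infinite dimension (Theorem 1(b)–(d)).
3. A reconstruction inequality holds for every feature in every finite dimension (Proposition 1). It determines the symmetrised cross-covariance of flow matching up to universal constants (Proposition 2).
4. For centred Gaussian targets we identify the limit and decide when it is a map, when it is independent, and when it is optimal (Theorem 2).

**What is new, and what is borrowed.** The Jensen argument that compares the flow with straight paths is due to [LGL23]. It already gives the lower bound in Proposition 2, and it shows that couplings with non-crossing paths are fixed by rectification when the ODE is well posed. Our contribution is to control the limit without well-posedness. Differentiating along the flow and using the sign of its Jacobian is the method of [KM12]. The linear equation that characterises our limit is Kato's parallel transport of subspaces [Kat50]. The operator calculus for Gaussian targets comes from [PW75] and [And76]. Identity (8) is an analogue, for the flow, of the area identity for the maximum-likelihood estimator in [Zad26].

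## 2 Setup

*One sentence: the flow in signal-to-noise time, its discretisations, and the features that noise cannot hide.*

Let $E$ be a separable real Hilbert space with norm $|\cdot|$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable. Let

$$X_0\sim\mu_0=\mathcal N(0,\Sigma_0),\qquad X_1\sim\mu_1,\qquad \|X_1\|<\infty$$

be independent, with $\Sigma_0$ injective and of trace class. Let $\Sigma_1$ be the covariance of $X_1$. Put $H_i=\operatorname{ran}\Sigma_i^{1/2}$, with its Cameron–Martin norm.

**Schedules.** Consider a scalar interpolant $aX_0+bX_1$ with $a,b>0$ at intermediate times. Dividing by $a$ and using $s=b/a$ as time reduces every schedule to

$$Y_s=X_0+sX_1,\qquad \dot x_s=m_s(x_s),\qquad m_s(x)=\mathbb E[X_1\mid Y_s=x]. \tag{1}$$

**The flow in finite dimension.** Let $E=\mathbb R^d$. Bayes' formula shows that $m$ is smooth for $s>0$, with

$$Dm_s(x)=s\,\Gamma_s(x)\Sigma_0^{-1},\qquad \Gamma_s(x)=\operatorname{Cov}(X_1\mid Y_s=x). \tag{2}$$

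The laws of $Y_s$ solve the continuity equation with this locally Lipschitz, integrable velocity. Hence almost every trajectory exists on $(0,\infty)$, and $x_s$ has the law of $Y_s$ [AGS08, Proposition 8.1.8].

By (2), $m_s$ is monotone for the inner product defined by $\Sigma_0^{-1}$. Thus backward solutions cannot explode, and the backward flow $\Psi_{s,r}:x_s\mapsto x_r$ is smooth and globally defined for $0<r\le s$.

We have $\|\dot x_s\|\le\|X_1\|$. Also $\frac{d}{ds}(x_s/s)=-s^{-2}\,\mathbb E[X_0\mid Y_s=x_s]$. Therefore the limits $x_0=\lim_{s\to0}x_s\sim\mu_0$ and $x_\infty=\lim_{s\to\infty}x_s/s\sim\mu_1$ exist almost surely and in $L^2$, and

$$\|x_s-x_0\|\le s\|X_1\|,\qquad \|x_s/s-x_\infty\|\le \|X_0\|/s. \tag{3}$$

Write $x_0=\Psi_{s,0}(x_s)$ and $x_\infty=R_s(x_s)$. The *flow-matching coupling* is the law of $(x_0,x_\infty)$. Trajectories are determined by $x_0$ [WWMW25], so this coupling is induced by a map $T_1$. Our proofs use only the joint law.

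**Discretisations.** A *discretisation* of $E$ is an increasing sequence of finite-rank orthogonal projections $P_n$ converging strongly to the identity. Fourier truncations and dyadic cell averages are examples. Let $\pi_n$ be the flow-matching coupling of $P_nX_0$ and $P_nX_1$, regarded as a law on $E\times E$.

**Visible features.** For $f\in L^2(\mu_1)$, put

$$\varepsilon_f(s)=\mathbb E\operatorname{Var}(f(X_1)\mid Y_s).$$

This Bayes error is non-increasing in $s$, since adding independent Gaussian noise to $Y_s/s$ lowers $s$. Call $f$ *visible* if $\varepsilon_f(s)=0$ for every $s>0$. The visible features are the square-integrable functions measurable for a sub-$\sigma$-field.

Write $\varepsilon(s)=\|X_1-\mathbb E[X_1\mid Y_s]\|^2$. Define a positive operator $M$ by

$$\langle h,Mh\rangle=\int_0^\infty \varepsilon_{\langle h,\cdot\rangle}(s)\,ds,\qquad \operatorname{tr}M=\int_0^\infty\varepsilon(s)\,ds. \tag{4}$$

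The estimators $0$ and $Y_s/s$ give $\varepsilon(s)\le\min(\|X_1\|^2,\|X_0\|^2/s^2)$, so the trace is finite. Let $M_n$ be the same operator at resolution $n$. Martingale convergence and this domination give

$$\langle h,M_nh\rangle\longrightarrow\langle h,Mh\rangle\qquad(h\in E). \tag{5}$$

## 3 Closed-form illustration: two Dirac masses

*One sentence: the choice between two atoms can migrate to the finest scale of the noise.*

Let $X_1=\pm w$ with equal probabilities, first in $\mathbb R^d$. The flow preserves the sign of $\langle\Sigma_0^{-1}w,x\rangle$. Therefore

$$T_1(x)=\operatorname{sign}\langle\Sigma_0^{-1}w,x\rangle\,w,\qquad T_{\rm OT}(x)=\operatorname{sign}\langle w,x\rangle\,w.$$

These agree exactly when $w$ is an eigenvector of $\Sigma_0$. Their correlations with the source are

$$\mathbb E\langle X_0,T_1(X_0)\rangle=\sqrt{\tfrac2\pi}\,\frac{|w|^2}{\langle w,\Sigma_0^{-1}w\rangle^{1/2}},\qquad \mathbb E\langle X_0,T_{\rm OT}(X_0)\rangle=\sqrt{\tfrac2\pi}\,\langle w,\Sigma_0w\rangle^{1/2}.$$

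Now refine the resolution. The denominator becomes

$$\sup_{0\ne h\in\operatorname{ran}P_n}\frac{\langle h,w\rangle}{\langle h,\Sigma_0h\rangle^{1/2}}.$$

It increases to the Cameron–Martin norm of $w$, which is infinite if $w\notin H_0$. In that case the flow-matching correlation tends to zero, while the optimal one stays positive. A Brownian source and a step function $w$ give an example.

## 4 The continuum limit: when flow matching forgets its source

*One sentence: the limit always exists, and whatever is visible through the noise is generated independently of it.*

### 4.1 The theorem

**Theorem 1** (Convergence and forgetting). *Let $\mu_0$ be a non-degenerate centred Gaussian on $E$, and let $\mu_1$ have finite second moment.*

*(a) There is a coupling $\pi$ of $\mu_0$ and $\mu_1$ such that $\pi_n\to\pi$ in $W_2$ for every discretisation. For each $0<s<\infty$, the variables $\Psi^n_{s,0}(P_nY_s)$ converge in $L^2$ to a function of $Y_s$, which is also independent of the discretisation.*

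*(b) If $(x,y)\sim\pi$, then $f(y)$ is independent of $x$ for every visible $f$. In particular, $\pi$ can be induced by a map only if all visible features are constant.*

*(c) The following are equivalent:*

- *(i) $X_1$ is almost surely a function of $X_0+sX_1$, for every $s>0$;*
- *(ii) $\pi=\mu_0\otimes\mu_1$;*
- *(iii) $\pi$ has the same quadratic cost as $\mu_0\otimes\mu_1$.*

*(d) If $\dim E=\infty$, the targets satisfying (c) form a dense $G_\delta$ in the Wasserstein space $\mathcal P_2(E)$. The same holds within the centred Gaussian targets.*

**Hypotheses.** The velocity is exact, the training coupling is independent, and the schedule is scalar. The target needs no density, smoothness or relation to $H_0$. Part (a) follows from an energy estimate, and part (b) from a reconstruction estimate. Part (c) is the cycle (i) ⇒ (ii) ⇒ (iii) ⇒ (i).

### 4.2 Keystone: an energy estimate for the backward flow

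**Lemma 1** (Energy). *Let $E=\mathbb R^d$ and $0<r<t<\infty$. Put $u_s=\Psi_{s,r}(Y_s)$ for $r\le s\le t$. Then $u$ is an $H^1$ curve in $L^2(\Omega;E)$, and*

$$u_r=Y_r,\qquad \mathbb E[\dot u_s\mid Y_s]=0,\qquad \int_r^t s\,\|\dot u_s\|^2\,ds\le\tfrac12\operatorname{tr}\Sigma_0. \tag{6}$$

*Proof. Idea: the contraction of the backward flow pays for its variation along straight paths.* Put $K_s(x)=D\Psi_{s,r}(x)$. The map $\Psi_{s,r}$ is constant along trajectories, so $\partial_s\Psi_{s,r}=-K_sm_s$. Since $\dot Y_s=X_1$,

$$\dot u_s=K_s(Y_s)\bigl(X_1-m_s(Y_s)\bigr).$$

This has conditional mean zero. Its conditional second moment is $\operatorname{tr}(K_s\Gamma_sK_s^\top)(Y_s)$.

Along a trajectory, $K_s$ is the inverse of the forward Jacobian. By (2), $\dot K_s=-sK_s\Gamma_s\Sigma_0^{-1}$, and so

$$\frac d{ds}\operatorname{tr}(K_s\Sigma_0K_s^\top)=-2s\operatorname{tr}(K_s\Gamma_sK_s^\top).$$

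Integrate from $K_r=I$ and take expectations. Since $x_s$ and $Y_s$ have the same law, this gives (6). □

### 4.3 The limit exists

*Proof of Theorem 1(a). Idea: the first two conditions in (6) are linear, survive weak limits, and conserve the norm.*

*Step 1 (weak limit).* Fix $0<r<t<\infty$. In $L^2([r,t]\times\Omega;E)$, let $\mathcal A_n$ be the closed subspace of functions of $(s,P_nY_s)$. Let $\mathcal A$ be the subspace of functions of $(s,Y_s)$. The $\mathcal A_n$ increase, and their union is dense in $\mathcal A$ by martingale convergence.

Lemma 1 at resolution $n$ gives curves $u^n$ with

$$u^n\in\mathcal A_n,\qquad \dot u^n\perp\mathcal A_n,\qquad u^n_r=P_nY_r.$$

They are bounded in $H^1([r,t];L^2(\Omega;E))$, because $\operatorname{tr}(P_n\Sigma_0P_n)\le\operatorname{tr}\Sigma_0$. For $n\ge k$ we have $\dot u^n\perp\mathcal A_k$. Hence every weak limit point satisfies

$$u\in\mathcal A,\qquad \dot u\perp\mathcal A,\qquad u_r=Y_r. \tag{7}$$

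*Step 2 (uniqueness and strong convergence).* Let $v$ be any $H^1$ curve with $v\in\mathcal A$ and $\dot v\perp\mathcal A$. For each $s$, the function $\mathbf 1_{[r,s]}v$ lies in $\mathcal A$. Pairing it with $\dot v$ gives $\|v_s\|^2=\|v_r\|^2$.

Applied to the difference of two solutions, this shows that (7) has only one solution. Thus the whole sequence converges weakly, and the limit does not depend on $(P_n)$. Applied to $u$ itself, it gives

$$\|u_t\|=\|Y_r\|=\lim_n\|P_nY_r\|=\lim_n\|u^n_t\|.$$

Weak convergence together with convergence of norms gives $u^n_t\to u_t$ in $L^2$.

*Step 3 (the endpoints).* At resolution $n$, the pair $(x_r,x_t/t)$ has the law of $(u^n_t,P_nY_t/t)$. By Step 2, these laws converge in $W_2$. By (3), they lie within $r\|X_1\|+\|X_0\|/t$ of $\pi_n$, uniformly in $n$. Letting $r\to0$ and $t\to\infty$ shows that $(\pi_n)$ is Cauchy in $W_2$, with a limit independent of the discretisation.

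Likewise, $\|\Psi^n_{t,0}(P_nY_t)-u^n_t\|\le r\|X_1\|$. This proves convergence of the backward maps. □

### 4.4 Forward direction: visible ⇒ independent

Suppose we add noise to a sample and then run the deterministic flow to its end. The next estimate says that every feature is reconstructed, up to a universal factor, as well as the Bayes estimator reconstructs it at twice the noise amplitude.

**Proposition 1** (Reconstruction). *Let $E=\mathbb R^d$. For every $f\in L^2(\mu_1)$ and $s>0$,*

$$\varepsilon_f(s)\le\bigl\|f(R_s(Y_s))-f(X_1)\bigr\|^2\le\tfrac92\,\varepsilon_f(s/2).$$

*Proof. Idea: smooth a good estimator by the heat flow, so that it varies little along straight paths, and hence along trajectories.* The lower bound is the optimality of conditional expectation. For the upper bound, a linear change of variables lets us assume $\Sigma_0=I$. Put

$$V_\sigma=X_1+\sigma X_0,\qquad z_\sigma=\sigma x_{1/\sigma},\qquad z_0=x_\infty,\qquad \tau=2/s.$$

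Then $z_\sigma$ has the law of $V_\sigma$, and $dz_\sigma/d\sigma=\mathbb E[X_0\mid V_\sigma=z_\sigma]$.

*Step 1 (a Hermite expansion).* Take $\psi\in C_c^\infty(\mathbb R^d)$. With $G$ a standard Gaussian vector, define

$$\phi(\sigma,z)=\mathbb E\,\psi\bigl(z+\sqrt{\tau^2-\sigma^2}\,G\bigr),\qquad 0\le\sigma\le\tau.$$

Conditionally on $X_1$, expand $\psi(V_\tau)=\sum_{k\ge0}g_k$, where $g_k$ lies in the $k$-th Hermite chaos of $X_0$. The $g_k$ are orthogonal, and $g_0=\phi(0,X_1)$. Mehler's formula gives

$$\phi(\sigma,V_\sigma)=\sum_{k\ge0}(\sigma/\tau)^kg_k.$$

Put $\alpha=\|g_0-f(X_1)\|$ and $\beta^2=\sum_{k\ge1}\|g_k\|^2$. Then

$$\delta^2:=\|\psi(V_\tau)-f(X_1)\|^2=\alpha^2+\beta^2,$$

and $\|\phi(\sigma,V_\sigma)-f(X_1)\|\le\delta$ for all $\sigma\le\tau$.

*Step 2 (variation along the flow).* For $k\ge1$ and $0\le q\le\frac12$, we have $kq^{k-1}\le1$. Hence

$$\Bigl\|\frac d{d\sigma}\phi(\sigma,V_\sigma)\Bigr\|\le\frac\beta\tau\qquad(0<\sigma\le\tau/2).$$

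This derivative equals $\partial_\sigma\phi+\langle X_0,\nabla\phi\rangle$, with $\phi$ evaluated at $(\sigma,V_\sigma)$. Its conditional expectation given $V_\sigma$ has the same law as $\frac d{d\sigma}\phi(\sigma,z_\sigma)$. The latter therefore obeys the same bound. Integrating over $(0,\tau/2]$ and using $z_0\sim\mu_1$, we obtain

$$\|\phi(\tau/2,z_{\tau/2})-f(z_0)\|\le\beta/2+\alpha.$$

*Step 3 (conclusion).* The pair $(z_{\tau/2},z_0)$ has the law of $(V_{\tau/2},R_s(Y_s))$. By the triangle inequality,

$$\|f(R_s(Y_s))-f(X_1)\|\le\alpha+\frac\beta2+\delta\le\Bigl(1+\frac{\sqrt5}2\Bigr)\delta.$$

The infimum of $\delta^2$ over $\psi$ is $\varepsilon_f(s/2)$, and $(1+\sqrt5/2)^2<9/2$. □

*Proof of Theorem 1(b). Idea: a visible feature is settled before the state has moved away from the noise.* Let $g$ be $1$-Lipschitz with $|g|\le1$, and let $F$ be bounded and Lipschitz. In finite dimension, compare in turn

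$$(x_0,x_\infty),\qquad (x_s,x_\infty)\overset{d}{=}(Y_s,R_s(Y_s)),\qquad (Y_s,X_1),\qquad (X_0,X_1).$$

By (3) and Proposition 1,

$$\bigl|\operatorname{Cov}(g(x_0),F(x_\infty))\bigr|\le2s\|X_1\|\sup|F|+\tfrac3{\sqrt2}\,\varepsilon_F(s/2)^{1/2}.$$

Apply this at resolution $n$, and let $f$ be bounded and visible. The square root of the Bayes error at that resolution is at most

$$\bigl\|F(P_nX_1)-\mathbb E[f(X_1)\mid P_nY_{s/2}]\bigr\|.$$

By martingale convergence, this tends to $\|F-f\|_{L^2(\mu_1)}$. Letting $n\to\infty$ and then $s\to0$ gives

$$|\operatorname{Cov}_\pi(g(x),F(y))|\le\tfrac3{\sqrt2}\|F-f\|_{L^2(\mu_1)}.$$

Now let $F\to f$ in $L^2(\mu_1)$. We find $\operatorname{Cov}_\pi(g(x),f(y))=0$. Bounded Borel functions of visible features are visible, so independence follows. □

Under (i), every feature is visible. This proves (i) ⇒ (ii), and (ii) ⇒ (iii) is immediate.

### 4.5 The covariance identity and the converse

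**Proposition 2** (Cross-covariance). *Under the hypotheses of Theorem 1, for every $h\in E$,*

$$\tfrac12\langle h,Mh\rangle\le\int\langle h,x\rangle\langle h,y\rangle\,d\pi\le\tfrac92\langle h,Mh\rangle.$$

*Proof. Idea: the covariance is half the area under the reconstruction error.* By (5) and Theorem 1(a), it suffices to work in finite dimension. Put

$$\xi_s=\langle h,x_s\rangle,\quad \eta=\langle h,x_\infty\rangle,\quad v=\mathbb E\eta^2,\quad D(s)=\|\langle h,R_s(Y_s)-X_1\rangle\|^2.$$

Both $R_s(Y_s)$ and $X_1$ have law $\mu_1$. Therefore

$$\mathbb E[\dot\xi_s\eta]=\mathbb E\bigl[\langle h,X_1\rangle\langle h,R_s(Y_s)\rangle\bigr]=v-\tfrac12D(s).$$

Integration gives

$$\mathbb E[\xi_0\eta]=\bigl(\mathbb E[\xi_s\eta]-sv\bigr)+\tfrac12\int_0^sD(r)\,dr.$$

Since $\mathbb E\xi_s^2=\langle h,\Sigma_0h\rangle+s^2v$, we also have

$$2s\bigl(\mathbb E[\xi_s\eta]-sv\bigr)=\langle h,\Sigma_0h\rangle-\|\xi_s-s\eta\|^2.$$

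The right side is bounded, by (3). Letting $s\to\infty$ yields

$$\mathbb E[\xi_0\eta]=\frac12\int_0^\infty D(s)\,ds. \tag{8}$$

Apply Proposition 1 to $f=\langle h,\cdot\rangle$ and integrate. □

Since $\mu_0$ is centred, (iii) says that $\int\langle x,y\rangle\,d\pi=0$. Summing Proposition 2 over an orthonormal basis gives $\operatorname{tr}M=0$. The non-increasing function $\varepsilon$ then vanishes on $(0,\infty)$, which is (i). This proves Theorem 1(c).

**Corollary 1** (Small correlation forces near-independence). *Put $\kappa=\|X_1\|$ and $\gamma=\int\langle x,y\rangle\,d\pi$. Under the hypotheses of Theorem 1,*

$$W_2(\pi,\mu_0\otimes\mu_1)\le7(\kappa\gamma)^{1/3}.$$

*Proof.* Again it suffices to work in finite dimension. Sum Proposition 1 over a basis and use the comparison from Section 4.4. The distance is at most $2s\kappa+(\frac92\varepsilon(s/2))^{1/2}$. Monotonicity and Proposition 2 give $\varepsilon(s/2)\le2\operatorname{tr}M/s\le4\gamma/s$. Take $s=(\gamma/\kappa^2)^{1/3}$, or let $s\to0$ if $\gamma=0$. □

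### 4.6 Gaussian targets: the geometric mean

Put $S=\Sigma_0+\Sigma_1$. By Douglas' lemma [Dou66], there is a unique operator $0\le B\le I$ such that

$$\Sigma_1=S^{1/2}BS^{1/2},\qquad \Sigma_0=S^{1/2}(I-B)S^{1/2}.$$

The geometric mean of [PW75] is

$$\Sigma_0\#\Sigma_1=S^{1/2}\sqrt{B(I-B)}\,S^{1/2}.$$

In finite dimension it equals $(\Sigma_1\Sigma_0^{-1})^{1/2}\Sigma_0$.

**Theorem 2** (Gaussian classification). *Suppose also that $\mu_1=\mathcal N(0,\Sigma_1)$. Then $\pi$ is the centred Gaussian coupling with cross-covariance $\Sigma_0\#\Sigma_1=\frac2\pi M$. Moreover:*

- *(a) $\pi$ is induced by a map if and only if $H_0\cap H_1$ is dense in $H_1$;*
- *(b) $\pi=\mu_0\otimes\mu_1$ if and only if $H_0\cap H_1=\{0\}$;*
- *(c) $\pi$ is optimal for the quadratic cost if and only if $[\Sigma_0,\Sigma_1]=0$.*

*Proof. Idea: after a congruence, both covariances are functions of the single operator $B$.*

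*Step 1 (the limit).* In finite dimension, choose coordinates in which $\Sigma_0=I$ and $\Sigma_1$ is diagonal. A coordinate of target variance $\lambda\ge0$ evolves as $x_s=\sqrt{1+s^2\lambda}\,x_0$. Its cross-covariance is

$$\sqrt\lambda=\frac2\pi\int_0^\infty\frac{\lambda}{1+s^2\lambda}\,ds,$$

and the integrand is its Bayes error. So $\pi_n$ is Gaussian with cross-covariance $\frac2\pi M_n$. By (5), the limit is Gaussian with cross-covariance $\frac2\pi M$.

Represent the independent endpoints as $S^{1/2}\sqrt{I-B}\,\zeta$ and $S^{1/2}\sqrt B\,\zeta'$, where $\zeta,\zeta'$ are independent white noises on $E$. Since $S^{1/2}$ has dense range, the closed span of the linear functionals of $Y_s$ corresponds to

$$\{(\sqrt{I-B}\,k,\ s\sqrt B\,k):k\in E\}\subset E\oplus E.$$

This subspace is closed because $I-B+s^2B$ is invertible. Projecting $(0,\sqrt B\,S^{1/2}h)$ onto it gives

$$\operatorname{Cov}(X_1\mid Y_s)=S^{1/2}\frac{B(I-B)}{I-B+s^2B}S^{1/2}.$$

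Integration by the spectral theorem gives $M=\frac\pi2\,\Sigma_0\#\Sigma_1$. Thus the limit coupling is the law of

$$(x,y)=\bigl(S^{1/2}\sqrt{I-B}\,\zeta,\ S^{1/2}\sqrt B\,\zeta\bigr), \tag{9}$$

with the same white noise in both coordinates.

*Step 2 (maps and independence).* Let $\Pi$ be the projection onto $\ker(I-B)$. In (9), the conditional variance of $\langle h,y\rangle$ given $x$ is $|\Pi S^{1/2}h|^2$. Hence the coupling is induced by a map exactly when $\Pi=0$. It is independent exactly when $B(I-B)=0$.

Douglas' lemma identifies $H_0=S^{1/2}\operatorname{ran}\sqrt{I-B}$. It also shows that $p\mapsto S^{1/2}\sqrt B\,p$ is an isometry from $(\ker B)^\perp$ onto $H_1$. If $k=\sqrt B\,p=\sqrt{I-B}\,q$, then

$$k=(I-B)k+Bk=\sqrt{B(I-B)}\,\bigl(\sqrt{I-B}\,p+\sqrt B\,q\bigr).$$

Consequently $H_0\cap H_1=S^{1/2}\operatorname{ran}\sqrt{B(I-B)}$, which proves (b). Under the isometry, this intersection corresponds to $\sqrt{I-B}\,(\ker B)^\perp$. Its orthogonal complement in $(\ker B)^\perp$ is $\ker(I-B)$, which proves (a).

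*Step 3 (optimality).* If the covariances commute, discretise along a common eigenbasis. Every $\pi_n$ is then optimal, and so is their $W_2$ limit.

Conversely, the cross-covariances of couplings of the two Gaussians are exactly the operators $C=\Sigma_0^{1/2}K\Sigma_1^{1/2}$ with $K$ a contraction [Bak73]. Optimality means that $K$ maximises $\operatorname{tr}(KA)$, where $A=\Sigma_1^{1/2}\Sigma_0^{1/2}$. Write the singular value decomposition as $Ax=\sum_ja_j\langle q_j,x\rangle p_j$, with $a_j>0$.

Maximality forces $Kp_j=q_j$. Since $K$ is a contraction, also $K^*q_j=p_j$. Therefore $KAK=A^*$ and $C^2=\Sigma_0\Sigma_1$. For flow matching $C$ is self-adjoint, so the covariances commute. □

*Remark 1.* The summand $S^{1/2}\Pi S^{1/2}$ is the singular part of $\Sigma_1$ relative to $\Sigma_0$ in Ando's Lebesgue decomposition [And76]. Flow matching transports the absolutely continuous part deterministically and draws the singular part afresh.

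**Corollary 2** (A covariance test). *For any target with finite second moment, $H_0\cap H_1=\{0\}$ implies $\pi=\mu_0\otimes\mu_1$.*

*Proof.* The error of the best affine estimator of $X_1$ depends only on the two covariances. By Theorems 2(b) and 1(c), it vanishes for every $s>0$. Thus (i) holds. □

### 4.7 Forgetting is generic

*Proof of Theorem 1(d). Idea: the Bayes error is upper semicontinuous and vanishes on a dense set.* We have

$$\varepsilon(s)^{1/2}=\inf_\psi\|X_1-\psi(X_0+sX_1)\|,$$

where $\psi:E\to E$ ranges over bounded Lipschitz maps. Each term is $W_2$-Lipschitz as a function of $\mu_1$. So $\varepsilon(s)$ is upper semicontinuous in $\mu_1$, and (i) defines the $G_\delta$ set

$$\bigcap_{j,k\ge1}\{\mu_1:\varepsilon(1/k)<1/j\}.$$

The operator $\Sigma_0^{1/2}$ is compact. Hence, for finite-dimensional $F$, the subspace $H_0+F$ is $\sigma$-compact. It is therefore proper, and its complement is dense. It follows that any finite list of vectors can be perturbed, one at a time and as little as we wish, to be linearly independent modulo $H_0$.

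Apply this to the atoms of a finitely supported target. Corollary 2 then gives density in $\mathcal P_2(E)$. For Gaussian targets, apply it to the vectors in a finite-rank covariance $\sum_jw_j\otimes w_j$. □

### 4.8 Three witnesses

Take $E=L^2[0,1]$ and let the source be Brownian motion. Then $H_0$ consists of the $H^1$ functions that vanish at $0$.

**Random volatility.** Let $X_1$ be a continuous semimartingale with finite second moment in $E$. The quadratic variation of the interpolant is

$$[Y_s]_t=t+s^2[X_1]_t.$$

Thus every bounded function of $[X_1]$ is visible. If the quadratic variation is not deterministic, the limit is not a map.

For geometric Brownian motion, $[X_1]_t=\int_0^tX_1(u)^2\,du$ determines the whole positive path. The limit is therefore the independent coupling. This happens although the two laws are related by the explicit map $W\mapsto(e^{W_t-t/2})_t$.

**Equal covariances.** Let $X_1$ be a compensated Poisson process of rate one. It has the same covariance as Brownian motion. The jumps of $Y_s$ reveal $X_1$, so the limit is independent. For the centred Gaussian target with this covariance, the limit is the identity map.

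**A nearby Gaussian.** Let $X_1(t)=g(t)W'_t$, where $W'$ is a Brownian motion and $g$ is continuous and positive. Then $H_1=gH_0$. If $g$ is $C^1$, we have $H_1=H_0$ and the limit is a map.

If $g$ is nowhere differentiable, then $H_0\cap H_1=\{0\}$. Indeed, an identity $k=gh$ with $h,k\in H_0$ would make $g$ absolutely continuous on any compact interval where $h$ does not vanish. So the limit is independent, even though

$$W_2(\mu_0,\mu_1)\le\sup|g-1|/\sqrt2$$

can be arbitrarily small.

## 5 Discussion

*One sentence: refinement preserves the coupling and the backward maps, but it can destroy the forward map.*

For a non-degenerate Gaussian source on a Hilbert space, the quadratic OT plan is always induced by a map [AGS08, Theorem 6.2.10]. Flow matching is deterministic at each finite resolution too. In the limit, however, the information that selects its output can escape to ever finer scales of the input. The rotation found in [Noo26] is the finite-dimensional trace of a discrepancy that generically becomes complete independence.

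**Edge cases.** In finite dimension every visible feature is constant, since each posterior is equivalent to $\mu_1$. Only a Dirac target then satisfies Theorem 1(c). Proposition 2 and Corollary 1 still apply, and they measure how close a finite model is to forgetting.

**Implications.** Convergence of the generated law under refinement does not imply that a fixed noise path generates a convergent output. If it did so in probability, the limit coupling would be a map. A model intended to reuse its noise across resolutions therefore needs a source that leaves no non-constant feature of the data visible. The Poisson witness shows that matching covariances is not enough.

**Limits.** For non-Gaussian targets, Theorem 1(b) is only a necessary condition for the limit to be a map; we do not prove a converse. We do not claim that the constants $1/2$ and $9/2$ are sharp. Both main estimates use the Gaussian source, and nothing here concerns learned velocities.
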